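\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,fullpage}
\bibpunct{(}{)}{;}{a}{,}{,}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\veps}{\varepsilon}
\newcommand{\lm}{\operatorname{lm}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\KL}{\operatorname{KL}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{restated}{Theorem~\ref{thm:main}}

\title{Landmark embeddings, multi-view redundancy, and one second moment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contrastive learning builds features from unlabeled data by learning to
recognize when two views belong together. Tosh, Krishnamurthy, and Hsu proved
that if the views are redundant for a label, then a linear function of the
resulting landmark features comes close to the Bayes predictor. Their proof
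first obtains a constant probability of success and then amplifies it over
independent blocks of landmarks. This note gives a one-stage proof, in which the
second moment of a weighted sum yields the high-probability bound directly. The
argument recovers the theorem with its original constants and no added
assumptions, and the exponential rate it gives for the failure probability is
the best possible.
\end{abstract}

\section{Introduction}

Unlabeled data often arrive as pairs of views, such as two passages from one
article or two crops of one photograph. In contrastive learning, a classifier is
trained to tell these pairs from pairs assembled at random, and it is then reused
as a source of features. One way to reuse it is to score each new point against
a fixed random sample of views, known as landmarks \citep{TKH20}.

The main theorem of \citet[Section~3.1]{TKH21} explains why such features are
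useful. If either view predicts a label almost as well as both do, then some
linear function of the landmark scores is almost Bayes optimal. The theorem
requires only a finite variance, yet the number of landmarks it needs is
logarithmic in the inverse failure probability. A plain average does not
concentrate that well under a variance bound. The original proof therefore
divides the landmarks into blocks, analyzes an average within each block, and
argues that one of the blocks succeeds.

In this note, we show that the blocks are unnecessary. Adding a landmark never
hurts the best linear predictor, so a new landmark needs to be counted only when
its predecessors have failed. Once the sum is weighted to reflect this, its
second moment already gives an exponentially small failure probability.

\subsection{Overview of results}

Let $X$ and $Z$ be the views and $Y$ the label. Write $\veps_X$ and $\veps_Z$
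for the excess squared errors of the best predictors that see only $X$ and only
$Z$. Write $\varphi^\star$ for the embedding given by $m$ random landmarks, and
$\sigma^2$ for the variance of one landmark's contribution. Formal definitions
are in Sections~\ref{sec:setup} and~\ref{sec:landmark}.

\begin{restated}[Restated]
Let $n=\lfloor m/\log_2(1/\delta)\rfloor$ satisfy $1\le n\le m$. With
probability at least $1-\delta$ over the landmarks, some $w\in\RR^m$ has
\[
  \EE\big[(w^\top\varphi^\star(X)-\EE[Y\mid X,Z])^2\mid Z_1,\dots,Z_m\big]
  \ \le\ \veps_X+\Big(\sqrt{\veps_Z}+\sqrt{2\sigma^2/n}\Big)^2 .
\]
\end{restated}

The bound of \citet{TKH21} is
$(\sqrt{\veps_X}+\sqrt{\veps_Z}+\sqrt{2\sigma^2/n})^2$, which is at least as
large. The condition on $n$ is implicit in their work and is discussed in
Section~\ref{sec:examples}.

The probabilistic part of our proof is a single inequality. If $q_k$ is the
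probability that the first $k$ landmarks fail to bring the sampling error down
to $\theta\sigma^2$, then
\begin{equation}\label{eq:preview}
  \frac1{q_k}\ \ge\ \theta\left(\frac1{q_0}+\dots+\frac1{q_{k-1}}\right).
\end{equation}
The sum on the right thus grows by a factor of at least $1+\theta$ with every
landmark, and the theorem follows.

The original proof is not long, and what we save is its second stage. There is
no partition of the coordinates, no product over independent trials, and no
selection of a successful block. We also have no leftover coordinates, which the
block argument must account for to reach the stated constant. For example, when
$m=3$ and $\delta=2^{-3/2}$, only one block of size $n=2$ fits, and it certifies
failure probability $1/2$ rather than $\delta$. (This can be repaired with
unequal blocks and a further estimate.)

Section~\ref{sec:examples} shows that the factor $1+\theta$ is optimal, and
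Section~\ref{sec:error} applies the same inequality to an imperfectly trained
classifier. The proof of Theorem~\ref{thm:main} depends on neither.

\subsection{Related work}

\citet{KF07} used multi-view redundancy to analyze regression on features from
canonical correlation analysis. \citet{TKH20} introduced the landmark embedding
for topic models, and \citet{TKH21} analyzed it under redundancy. From the latter
paper we take the setting, the intermediate predictor $\mu$, the use of Jensen's
inequality to control it, and its expression as an average of landmark features.
Lemma~\ref{lem:redundancy} is a minor sharpening of their first lemma. Our
contribution is Lemma~\ref{lem:sampling} and its proof. We know of no earlier
proof of their theorem other than the original one.

Other analyses reach downstream guarantees for different representations.
\citet{LLSZ21} studied features trained to reconstruct one view from the other.
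\citet{LM25} bounded downstream risk in terms of the approximate sufficiency of
an encoder. In their general regression bound, the downstream predictor need not
be linear.

Approximating a mean by a random average is Maurey's empirical method
\citep{P81}, familiar from the work of \citet{B93} on neural networks.
\citet{RR08} gave a high-probability version for bounded random features, an
assumption that is unavailable here. Closest to Lemma~\ref{lem:sampling} is the
work of \citet{HLO21}, who also derived a recursion for the probability that a
random convex hull stays far from a given point. Their recursion comes from
symmetry and counting, and it involves the dimension and a relaxed Tukey depth.
\citet{H26} applied their results to kernel quadrature. In contrast,
\eqref{eq:preview} involves only a variance.

The two devices in our proof are classical. Taking the second moment of a
stopped sum is the idea behind Kolmogorov's maximal inequality and Wald's second
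identity, and our choice of coefficients is inverse-variance weighting.

\section{Contrastive learning}\label{sec:setup}

This section recalls the setting of \citet{TKH21} and reduces the problem to
approximating one function of $X$.

\subsection{Data distribution and notation}

The views $(X,Z)$ have a joint density or mass function $p_{X,Z}$, with marginals
$p_X$ and $p_Z$. The label $Y$ is real and integrable. The landmarks
$Z_1,\dots,Z_m$ are i.i.d.\ draws from $p_Z$, independent of $(X,Z,Y)$. We write
\[
  \|U\|\ :=\ \EE[U^2\mid Z_1,\dots,Z_m]^{1/2}
\]
for the $L^2$ norm over the test point with the landmarks held fixed. In
particular, $\EE\|U\|^2=\EE[U^2]$.

\subsection{Contrastive learning problem}

Let $Y_c$ be a uniformly random sign. Draw $(X_c,Z_c)$ from $p_{X,Z}$ if $Y_c=1$,
and from $p_X\otimes p_Z$ otherwise. The logistic loss
$L(f):=\EE\log(1+e^{-Y_cf(X_c,Z_c)})$ is minimized by the log-odds
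$f^\star=\log g^\star$, where
\[
  g^\star(x,z)\ :=\ \frac{p_{X,Z}(x,z)}{p_X(x)\,p_Z(z)} .
\]

\subsection{Redundancy}

Redundancy is measured by
\[
  \veps_X:=\big\|\EE[Y\mid X]-\EE[Y\mid X,Z]\big\|^2
  \quad\text{and}\quad
  \veps_Z:=\big\|\EE[Y\mid Z]-\EE[Y\mid X,Z]\big\|^2 .
\]
We take both to be finite, since otherwise there is nothing to prove. Set
$b(z):=\EE[Y\mid Z=z]$ and $\mu(x):=\EE[b(Z)\mid X=x]$. Any function close to
$\mu$ is a good predictor.

\begin{lemma}\label{lem:redundancy}
If $\|h(X)-\mu(X)\|\le r<\infty$, then
$\big\|h(X)-\EE[Y\mid X,Z]\big\|^2\le\veps_X+(\sqrt{\veps_Z}+r)^2$.
\end{lemma}

Proofs not given in the text are in Appendix~\ref{sec:proofs}.

The conditional density of $Z$ given $X=x$ is $g^\star(x,\cdot)\,p_Z(\cdot)$.
Hence, for $p_X$-almost every $x$,
\begin{equation}\label{eq:mean}
  \mu(x)\ =\ \EE\big[b(Z_1)\,g^\star(x,Z_1)\big].
\end{equation}

\section{Landmark embedding representations}\label{sec:landmark}

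The landmark embedding is
\[
  \varphi^\star(x)\ :=\ \big(g^\star(x,Z_1),\dots,g^\star(x,Z_m)\big).
\]
By \eqref{eq:mean}, each landmark supplies an unbiased estimate of $\mu(X)$, with
error $A_i:=b(Z_i)g^\star(X,Z_i)-\mu(X)$. If $\sum_i\lambda_i=1$ and
$w_i=\lambda_ib(Z_i)$, then
\begin{equation}\label{eq:convex}
  w^\top\varphi^\star(X)-\mu(X)\ =\ \sum_{i=1}^m\lambda_iA_i .
\end{equation}
So it is enough to find a convex combination of the $A_i$ with small norm.

To see which combination to try, let $q_{i-1}$ be the probability that the first
$i-1$ landmarks do not suffice. If $A_i$ is used only on that event, its variance
is multiplied by $q_{i-1}$. Inverse-variance weighting then suggests giving it a
weight proportional to $1/q_{i-1}$.

\subsection{Landmark embedding error}

These weights lead to the following lemma. It is stated for a general centered
function so that it can be reused in Section~\ref{sec:error}.

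\begin{lemma}\label{lem:sampling}
Let $A_i=a(X,Z_i)$, where $\EE[a(x,Z_1)]=0$ for $p_X$-almost every $x$ and
$\EE[A_1^2]\le s^2<\infty$. Fix $\theta>0$ and an integer $1\le n\le m$. Except
with probability at most
\[
  \frac{1}{n\theta\,(1+\theta)^{m-n}},
\]
some convex combination of $A_1,\dots,A_m$ has squared norm at most $\theta s^2$.
\end{lemma}

The coefficients of the combination may depend on the landmarks, but not on $X$.
The main theorem is the case $\theta=2/n$.

\begin{theorem}\label{thm:main}
Let $\delta\in(0,1)$ be such that $n:=\lfloor m/\log_2(1/\delta)\rfloor$
satisfies $1\le n\le m$. Define
\[
  \sigma^2:=\var\big(b(Z_1)g^\star(X,Z_1)\big),\qquad
  \veps_{\lm}:=\frac{2\sigma^2}{n},\qquad
  \veps_\mu:=(\sqrt{\veps_X}+\sqrt{\veps_Z})^2 .
\]
With probability at least $1-\delta$, some $w\in\RR^m$ satisfies
\[
  \big\|w^\top\varphi^\star(X)-\EE[Y\mid X,Z]\big\|^2
  \ \le\ \veps_X+(\sqrt{\veps_Z}+\sqrt{\veps_{\lm}})^2
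  \ \le\ \veps_\mu+2\sqrt{\veps_\mu\veps_{\lm}}+\veps_{\lm}.
\]
\end{theorem}

\begin{proof}
We may assume $\sigma^2<\infty$. By \eqref{eq:mean}, $\EE[A_1^2]$ is the expected
conditional variance of $b(Z_1)g^\star(X,Z_1)$ given $X$, so it is at most
$\sigma^2$. Apply Lemma~\ref{lem:sampling} with $s=\sigma$ and $\theta=2/n$.
Since $(1+2/n)^n\ge2$, the failure probability is at most
\begin{equation}\label{eq:delta}
  \tfrac12(1+2/n)^{-(m-n)}\ \le\ 2^{-m/n}\ \le\ \delta .
\end{equation}
Outside the failure event, \eqref{eq:convex} gives a $w$ with
$\|w^\top\varphi^\star(X)-\mu(X)\|^2\le\veps_{\lm}$, and
Lemma~\ref{lem:redundancy} gives the first inequality. The second holds because
its right side equals $(\sqrt{\veps_X}+\sqrt{\veps_Z}+\sqrt{\veps_{\lm}})^2$.
\end{proof}

\subsection{Binary models}\label{sec:examples}

Two small examples mark the limits of these statements.

\paragraph{The range of $\delta$.}
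If $n=0$, the bound is vacuous. The condition $n\le m$ holds for every
$\delta\le1/2$. \citet{TKH21} do not state it, but they use it when they form a
block of $n$ out of $m$ coordinates, and their statement is false if it is simply
dropped. Let $X$ and $Z$ be uniform bits that agree with probability $3/4$, and
let $Y=1$. Then $\veps_\mu=0$, and for either value of $Z_1$, the feature
$g^\star(X,Z_1)$ is uniform on $\{1/2,3/2\}$. With $m=1$, the best linear
predictor therefore always has squared error $1/5$. But $\sigma^2=1/4$, so
$\delta=0.9$ would give $n=6$ and a bound of $1/12$.

\paragraph{The exponential rate.}
Let $X=Z=Y$ be a bit that equals $1$ with probability $\rho\in(0,1)$. Then
$\mu(x)=x$ and $s^2:=\EE[A_1^2]=1-\rho$. With probability $(1-\rho)^m$, every
landmark is $0$. In that case $\varphi^\star(1)=0$, and every linear predictor
has squared error at least $\rho$. This exceeds $\theta s^2$ whenever
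$1-\rho<1/(1+\theta)$. Letting $1-\rho$ approach $1/(1+\theta)$ shows that the
base $1+\theta$ in Lemma~\ref{lem:sampling} cannot be increased, even if
arbitrary weight vectors are allowed.

\section{Error analysis}\label{sec:error}

A trained classifier $f$ only approximates $f^\star$. Lemma~\ref{lem:sampling}
can be applied directly to its features.

\begin{theorem}\label{thm:error}
Let $n$ and $\veps_{\lm}$ be as in Theorem~\ref{thm:main}, and suppose
$|Y|\le1$. Suppose that $g:=e^f$ and $g^\star$ are at most $g_{\max}<\infty$ on
the support of $p_X\otimes p_Z$. Put
\[
  \varphi(x):=\big(g(x,Z_1),\dots,g(x,Z_m)\big),\qquad
  \Delta:=(1+g_{\max})^4\big(L(f)-L(f^\star)\big).
\]
With probability at least $1-\delta$, some $w\in\RR^m$ satisfies
\[
  \|w^\top\varphi(X)-\mu(X)\|^2
  \ \le\ \veps_{\lm}+2\sqrt{3\Delta\veps_{\lm}}+3\Delta .
\]
\end{theorem}

This implies the bound $2\veps_{\lm}+4\sqrt{2\Delta\veps_{\lm}}+16\Delta$ of
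\citet[Section~5]{TKH21}, whose proof runs the block argument again with two
events per block. Combined with Lemma~\ref{lem:redundancy}, it returns exactly
the bound of Theorem~\ref{thm:main} when $f=f^\star$.

\appendix
\section{Omitted proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:redundancy}}

Let $F:=\EE[Y\mid X,Z]$. By Jensen's inequality,
$\mu(X)-\EE[Y\mid X]=\EE[b(Z)-F\mid X]$ has norm at most $\sqrt{\veps_Z}$. Since
$F-\EE[Y\mid X]$ is orthogonal to every square-integrable function of $X$,
\[
  \|h(X)-F\|^2\ =\ \veps_X+\big\|h(X)-\EE[Y\mid X]\big\|^2
  \ \le\ \veps_X+(r+\sqrt{\veps_Z})^2 . \tag*{\qedsymbol}
\]

\subsection{Proof of Lemma~\ref{lem:sampling}}

Let $B_k$ be the event that no convex combination of $A_1,\dots,A_k$ has squared
norm at most $\theta s^2$, and let $q_k:=\Pr(B_k)$, so that $q_0=1$. The event
$B_k$ is determined by $Z_1,\dots,Z_k$, and
$B_0\supseteq B_1\supseteq\dots\supseteq B_m$. The claim is trivial if $s=0$ or
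$q_m=0$, so assume both are positive. For $1\le k\le m$, define
\[
  S_k\ :=\ \sum_{i=1}^k\frac{\mathbf 1_{B_{i-1}}}{q_{i-1}}\,A_i ,
  \qquad
  W_k\ :=\ \sum_{i=1}^k\frac1{q_{i-1}} .
\]
The terms of $S_k$ are orthogonal, because $A_i$ has mean zero given
$X,Z_1,\dots,Z_{i-1}$. The $i$th term has second moment at most $s^2/q_{i-1}$,
because $B_{i-1}$ is independent of $(X,Z_i)$. On $B_k$ all the indicators equal
$1$, so $S_k/W_k$ is a convex combination of $A_1,\dots,A_k$, and its squared
norm exceeds $\theta s^2$. Therefore
\[
  q_k\,\theta s^2\,W_k^2\ \le\ \EE\|S_k\|^2\ \le\ s^2\,W_k ,
\]
that is, $1/q_k\ge\theta W_k$. It follows that
$W_{k+1}=W_k+1/q_k\ge(1+\theta)W_k$ for $k<m$. Since $W_n\ge n$,
\[
  1/q_m\ \ge\ \theta W_m\ \ge\ n\theta\,(1+\theta)^{m-n}. \tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:error}}

The first step, from excess loss to squared error, follows \citet{TKH21}. Put
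$\pi:=g/(1+g)$ and $\pi^\star:=g^\star/(1+g^\star)$. The conditional probability
of $Y_c=1$ is $\pi^\star(X_c,Z_c)$, so $L(f)-L(f^\star)$ is the expectation of
the Bernoulli divergence $\KL(\pi^\star,\pi)$ at $(X_c,Z_c)$. By Pinsker's
inequality,
\[
  \KL(\pi^\star,\pi)\ \ge\ 2(\pi^\star-\pi)^2
  \ \ge\ \frac{2(g-g^\star)^2}{(1+g_{\max})^4}.
\]
The law of $(X_c,Z_c)$ dominates $\frac12\,p_X\otimes p_Z$, and hence
$\EE[(g(X,Z_1)-g^\star(X,Z_1))^2]\le\Delta$.

Now let $d(x,z):=b(z)(g(x,z)-g^\star(x,z))$ and $\bar d(x):=\EE[d(x,Z_1)]$.
Define $u,v\ge0$ by
\[
  u^2:=\EE[\bar d(X)^2],\qquad v^2:=\EE\big[(d(X,Z_1)-\bar d(X))^2\big].
\]
Since $|b|\le1$, we have $u^2+v^2=\EE[d(X,Z_1)^2]\le\Delta$. The function
\[
  a(x,z)\ :=\ b(z)g(x,z)-\mu(x)-\bar d(x)
  \ =\ \big(b(z)g^\star(x,z)-\mu(x)\big)+\big(d(x,z)-\bar d(x)\big)
\]
satisfies the hypotheses of Lemma~\ref{lem:sampling} with $s=\sigma+v$. Take
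$\theta=2/n$. By \eqref{eq:delta}, with probability at least $1-\delta$ there are
convex weights $\lambda_i$ such that $w_i:=\lambda_ib(Z_i)$ satisfies
\[
  \|w^\top\varphi(X)-\mu(X)\|
  \ \le\ u+\sqrt{2/n}\,(\sigma+v)
  \ \le\ \sqrt{\veps_{\lm}}+u+\sqrt2\,v
  \ \le\ \sqrt{\veps_{\lm}}+\sqrt{3\Delta},
\]
where the last step is the Cauchy--Schwarz inequality. Squaring gives the claim.
\qed

\end{document}
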